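# One Coordinate at a Time: Tight Write Complexity of Non-Convex Learning in Shared Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared-memory training methods, such as SYNTHESIS of Liu, Zhang and Liu, change one of the $d$ model coordinates per iteration, and their guarantees carry a factor $d$. Existing oracle lower bounds cannot justify this factor, because every write may be followed by a fresh full gradient. We prove that it is necessary. For every $d\ge100$ and every delay $\Delta<2^d$, finding an $\epsilon$-stationary point of a smooth non-convex function takes $\Theta((d+\Delta)\epsilon^{-2})$ single-coordinate iterations. With a Lipschitz Hessian it takes $\Theta((d+\Delta)\epsilon^{-3/2})$. The lower bounds have no logarithmic loss and hold for all randomized algorithms, even with inconsistent reads and derivatives of every order. They follow from a stronger fact: seeing the objective on $4^d$ affine subspaces of dimension $d/2$ is, in the worst case, worth only a constant number of gradient steps. The optimal $\epsilon^{-2}$ iteration count can be attained with $O(N+\sqrt N\epsilon^{-2})$ stochastic gradients on $N$ samples, so the factor $d$ is inherent in writes but not in gradient evaluations.

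## 1 Introduction

Since HOGWILD! [2], a standard way to train on a multi-core machine has been to keep one copy of the model in shared memory. Threads read this copy, compute stochastic gradients, and write back one coordinate at a time. Liu, Zhang and Liu [1] combined this design with recursive variance reduction and periodic synchronization. Their algorithm, SYNTHESIS, finds an $\epsilon$-stationary point in $O(d(\Delta+1)\epsilon^{-2})$ iterations and $O(N+\sqrt N d(\Delta+1)\epsilon^{-2})$ stochastic first-order oracle (SFO) calls. They interpret the factor $d$ as the price of single-coordinate updates.

However, an upper bound does not show that this price must be paid. While gradient descent is writing out one step, another algorithm could obtain $d$ full gradients at adaptively chosen points. It could recover the Hessian, select coordinates greedily, or replace a short dense move by a long sparse one. Such strategies do help: with a Lipschitz Hessian, $O(d\epsilon^{-3/2})$ writes suffice, although the optimal number of gradient queries in high dimension is of order $\epsilon^{-7/4}$ [14]. So the number of writes is not in general $d$ times the number of queries.

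Our *key idea* is to give the algorithm everything that its next $d/2$ writes could reveal. All points reachable with these writes lie in exponentially many affine subspaces of dimension at most $d/2$. We construct a function whose stationary points lie at the end of a random tube, and such a family of subspaces exposes, on average, only a constant length of new tube. Our results are as follows.

- **Subspace queries.** An algorithm that sees the objective on $4^d$ affine subspaces of dimension $d/2$ in each round still needs $\Omega(\epsilon^{-2})$ rounds (Theorem 1).
- **Shared memory.** Every shared-memory algorithm needs $\Omega((d+\Delta)\epsilon^{-2})$ iterations, or $\Omega((d+\Delta)\epsilon^{-3/2})$ with a Lipschitz Hessian. Block methods with block size $m\le d/2$ need $\Omega((d/m)\epsilon^{-2})$ steps, even if they minimize globally over the best block (Theorem 2).
- **Matching upper bounds.** Both shared-memory bounds are attained using gradients alone (Theorem 3). Hence the factor $d(\Delta+1)$ in the iteration count of [1] can be reduced to $d+\Delta$ and no further, while it can be removed entirely from the SFO count.

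Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 give the lower and upper bounds, and Section 6 concludes. The appendices prove three lemmas about the hard instance.

## 2 Related Work and Preliminaries

As in [1], a random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. Norms are Euclidean, and higher derivatives are measured in operator norm.

**• Variance reduction and asynchrony.** Recursive gradient estimators [4, 5, 6] achieve $O(N+\sqrt N\epsilon^{-2})$ SFO calls. Peng, Tang and Jia [8] proved this optimal in high dimension for individually smooth components. For dense updates, Jiang, Yu and Li [7] obtained an additive dependence on the delay. Single-coordinate non-convex updates were analyzed in [3, 1]. The coordinate-descent lower bounds of [15, 16] concern a specific algorithm or a restricted class of algorithms on convex problems.

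**• Lower bounds for stationary points.** Carmon et al. [9] proved that $\Omega(\epsilon^{-2})$ queries are needed when $d$ is polynomially large in $1/\epsilon$. Zhou et al. [10] extended this to rounds of $\mathrm{poly}(d)$ parallel queries. Two recent preprints establish the sequential bound in fixed dimension: [11] for $d\ge7$, and [12] for $d\ge6$ up to logarithms. Some condition on $d$ is necessary, since $O(1/\epsilon)$ value queries suffice in the plane [13].

These are the closest earlier results. They imply only $\Omega(\epsilon^{-2})$ writes, and no bound on sequential point queries can imply more, because gradient descent matches it. The parallel bound does not give the factor $d$ either, since successive writes are adaptive. Theorem 2 gains this factor.

**• Hidden paths.** Hiding a solution at the end of a path is a classical device [17, 18, 19, 20]. A tube running against a background flow appears in [18], and a coordinate serving as a clock appears in [21]. We claim no novelty for these ideas, or for the fixed-dimension query bound that our construction also yields. Our contribution is to hide the path from unbounded subspaces of linear dimension, with constants independent of $d$.

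## 3 System Model, Problem Formulation and Basic Assumptions

We minimize $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$, starting from the origin.

**Assumption 1 (Initial gap).** $f(0)-\inf f\le F$.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Optional Hessian regularity).** $\nabla^2f$ is $\rho$-Lipschitz, where $\rho\in(0,\infty]$. The value $\rho=\infty$ imposes no condition and is the setting of [1].

All bounds are stated in terms of
$$T=F\min\{L\epsilon^{-2},\ \sqrt\rho\,\epsilon^{-3/2}\}.$$

**Definition 1 (Shared-memory algorithm).** Fix an integer delay $\Delta\ge0$ and a synchronization period $q>\Delta$. An algorithm with $K$ iterations produces memory states $x_0=0,x_1,\dots,x_K$ under the following rules.

1. *Writes.* The state $x_{k+1}$ differs from $x_k$ in at most one coordinate.
2. *Reads.* The set $V_k$ consists of all vectors in which each coordinate is copied from one of $x_{\max\{k-d,0\}},\dots,x_k$.
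3. *Information.* The state $x_{k+1}$ is a measurable function of a random seed and of oracle answers at points of $V_0\cup\dots\cup V_{\kappa(k)}$, where $\kappa(k)=\max\{k-\Delta,\ q\lfloor k/q\rfloor\}$.

The output $\hat x$ is any point computed from the seed and the answers on $V_0\cup\dots\cup V_K$.

The set $V_k$ allows inconsistent reads and lets the algorithm choose them. A coordinate written $n_i$ times in the window takes at most $1+n_i\le2^{n_i}$ values, so $|V_k|\le2^d$. The index $\kappa(k)$ describes maximal delays between synchronizations, and a lower bound for $\Delta=0$ applies to every delay pattern.

In the lower bound, the oracle returns values and all derivatives of all components, free of charge. The upper bounds use only SFO calls $\nabla f_i(x_k)$.

The essential restriction is that the oracle is evaluated at vectors read from shared memory, as in [1, 2, 3]. Without it, one thread could solve the problem privately and write the answer in $d$ iterations.

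## 4 Lower Bounds: Subspace Queries and Shared Memory

We describe the hard instance in Section 4.1, analyze subspace queries in Section 4.2, and return to shared memory in Section 4.3.

### 4.1 Instance Description

Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$ and think of $s$ as time. The function decreases with $s$ inside a thin random tube and increases with $s$ far from it, so the tube keeps getting deeper. To keep the curvature bounded, we pass this depth to wider and wider surrounding tubes, like carries in a counter. A wide tube is easy to find and would reveal its destination if it moved. It therefore first fades onto the next narrower tube, then moves, and then grows back.

**1) Scales.** Let $\Lambda=2^E$, where $E\ge1170$ is a sufficiently large absolute integer. Let $D=2^e\ge\Lambda^2$ with $e$ an integer. Iterate $e\mapsto\lceil8e/9\rceil$, keep the terms that are at least $E$, and list them as $e_0<\dots<e_{J+4}=e$. Since $(9/8)^5<2$, we have $J\ge1$. The numbers $R_j=2^{e_j}$ satisfy
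$$\Lambda\le R_0\le\Lambda^{9/8},\qquad R_j^{10/9}\le R_{j+1}\le R_j^{9/8}.\tag{1}$$
Put $\omega=\sum_jR_j^{-1/9}$, so that $\sum_jR_j/R_{j+1}\le\omega$. As $\Lambda$ grows, $\omega$ tends to zero uniformly in $D$. In particular, we may assume $\omega\le1/16$.

For $0\le j\le J+1$, define the *phase length* $\tau_j=R_{j+2}$ and the *period* $P_j=R_{j+3}$. Thus $\tau_{j+1}=P_j$ and $P_{J+1}=D$.

**2) Bumps.** Let $h=0$ on $(-\infty,\frac12]$, let $h=1$ on $[1,\infty)$, and in between let
$$h(u)=\Big[1+\exp\Big(\frac1{u-1/2}-\frac1{1-u}\Big)\Big]^{-1}.$$
This function is $C^\infty$ and satisfies $h'\ge8h(1-h)$. Hence
$$h'(u)\ge h(u)\quad\text{whenever }h(u)\le3/4.\tag{2}$$
The bump $\psi[c,R](y)=1-h(\|y-c\|/R)$ equals one within distance $R/2$ of $c$ and vanishes beyond distance $R$.

**3) Tubes.** For each level $0\le j\le J$, put $\xi_{j,0}=0$. For $1\le m<D/P_j$, draw $\xi_{j,m}$ independently and uniformly from the ball of radius $R_{j+1}/8$ about the origin of $\mathbb R^{d-1}$.

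*Stage $(j,m)$*, for $1\le m<D/P_j$, starts at time $mP_j$. It consists of three consecutive phases of length $\tau_j$, called *fade*, *move* and *grow*. Outside its stages, a level is *at rest*. In a phase starting at time $s_0$, write $\theta=h((s-s_0)/\tau_j)$.

The offset $o_j(s)$ starts at zero and changes only in move phases of level $j$. In the move phase of stage $(j,m)$,
$$o_j(s)=(1-\theta)\xi_{j,m-1}+\theta\xi_{j,m}.$$
Let $c_j=\sum_{i=j}^Jo_i$ and $\psi_j=\psi[c_j(s),R_j]$, and let $B_j(s)$ be the closed ball with center $c_j(s)$ and radius $R_j$. Since $R_j\ge16R_{j-1}$,
$$\|c_j-c_0\|\le R_j/4,\qquad \psi_j=1\text{ on }B_{j-1}(s)\subset B_j(s).\tag{3}$$

Set $\Phi_0=\psi_0$. For $j\ge1$, define $\Phi_j$ according to the phase of level $j$:
$$\Phi_j=\begin{cases}
\psi_j&\text{at rest},\\
(1-\theta)\psi_j+\theta\psi_{j-1}&\text{fade},\\
\psi_{j-1}&\text{move},\\
\psi\big[(1-\theta)c_{j-1}+\theta c_j,\ (1-\theta)R_{j-1}+\theta R_j\big]&\text{grow}.
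\end{cases}$$
All derivatives of $\theta$ vanish at the ends of a phase, so $\Phi_j$ is $C^\infty$ in $(s,y)$. By (3) and convexity of balls, $\Phi_j(s,\cdot)$ vanishes outside $B_j(s)$.

**4) Depths.** Let $H(s)=\int_{-\infty}^sh$, let $A_0(s)=H(s)-H(s-D)$, and let $A_{J+1}=0$. For $1\le j\le J$, the function $A_j$ starts at zero and changes only in move phases of level $j$. In the move phase of stage $(j,m)$ it equals $(m-1+\theta)P_j$.

If $\bar s$ is the projection of $s$ onto $[0,D]$, then $\bar s-2P_j\le A_j(s)\le\bar s$ for all $0\le j\le J+1$. The depths $a_j=A_j-A_{j+1}+3P_j$ therefore satisfy
$$P_j\le a_j\le3P_{j+1}.\tag{4}$$

The hard instance is
$$g(s,y)=2H(s)-s-2\sum_{j=0}^Ja_j(s)\Phi_j(s,y)+\mu\sqrt{1+\|y\|^2},\tag{5}$$
where $\mu\in(0,1)$ is an absolute constant fixed in Appendix B. The next two lemmas hold for every realization of the offsets.

**Lemma 1 (Regularity).** *We have $g(0)-\inf g\le14D$ and $\|\nabla g\|\le C_1\sqrt D$. For each $k\ge2$, we have $\|\nabla^kg\|\le C_k$. The constants $C_k$ do not depend on $d$ or $D$.*

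**Lemma 2 (Stationary points).** *If $\|\nabla g(s,y)\|<\mu/2$, then $s>D$ and $y\in B_0(s)$.*

### 4.2 Complexity Analysis for Subspace Queries

A *subspace query* is a union $X$ of at most $4^d$ affine subspaces of $\mathbb R^d$, each of dimension at most $d/2$. Its answer is the restriction of $g$ to the open set
$$X^+=\{x:\operatorname{dist}(x,X)<1\}.$$
The answer determines every derivative of $g$ on $X$.

**Theorem 1 (Subspace queries).** *Let $d\ge100$. Suppose a randomized algorithm makes at most $D/(8\Lambda^2)$ adaptive subspace queries to the random function $g$. With probability at least $3/4$, every point of every query satisfies $\|\nabla g\|\ge\mu/2$.*

**Remark 1.** The subspaces are unbounded and need not be parallel to the axes. Also, $D$ may be arbitrarily large compared with $d$, so the algorithm will sometimes find a future part of the tube by luck. The proof bounds the total progress that such events provide.

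Let $\mathcal F_t$ be generated by the variables $\xi_{j,m}$ with $mP_j<t$. It determines $g(s,\cdot)$ and all the balls $B_j(s)$ for $s<t$.

Call $t\in(0,D/2]$ *quiet* if it is a multiple of $P_0$ and $\operatorname{dist}(t,P_j\mathbb Z)>3\tau_j$ for all $1\le j\le J$. For quiet $t$, let $t_j$ be the least multiple of $P_j$ that is at least $t$, and put
$$I_j=[t_j+2\tau_j,\ t_{j+1}+2\tau_{j+1})\quad(j<J),\qquad I_J=[t_J+2\tau_J,\ \infty).$$
These intervals partition $[t+2\tau_0,\infty)$, and $I_j\subset[t,t+2P_{j+1})$ for $j<J$. Let $\mathcal E_j(t,X)$ be the event that $X^+$ contains a point $(s,y)$ with $s\in I_j$ and $y\in B_j(s)$.

**Lemma 3 (Hiding).** *Let $d\ge100$ and let $t$ be quiet.*

*(a) There is an $\mathcal F_t$-measurable function $g^t$ such that $g(s,y)=g^t(s,y)$ whenever $s\in I_j$ and $y\notin B_j(s)$.*

*(b) Every $\mathcal F_t$-measurable subspace query $X$ satisfies $\sum_{j=0}^JP_{j+1}\Pr[\mathcal E_j(t,X)]\le1/8$.*

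*Proof of Theorem 1.* Condition on the seed, so that the algorithm is deterministic. Let it query $\{0\}$ after halting and on any transcript where it is undefined.

*Step 1) Counting quiet times.* Level $j$ excludes at most a fraction $7\tau_j/P_j$ of the multiples of $P_0$ in $(0,D/2]$. These fractions sum to at most $7\omega<1/2$. Since $P_0\le\Lambda^2$, the number $n$ of quiet times is at least $D/(4\Lambda^2)$.

*Step 2) Measuring progress.* We attach a marker to the run, starting at the first quiet time. Suppose the marker is at $t$ when the algorithm queries $X$. If no event $\mathcal E_j(t,X)$ occurs, set $u=t+P_0$. Otherwise set $u=t+2P_{j+1}$, where $j$ is the largest index whose event occurs. Move the marker to the first quiet time that is at least $u$. If there is none, move it permanently to $\infty$.

Suppose the new position is finite. Then $\mathcal E_J$ did not occur, and every $s\ge u$ lies in an interval $I_i$ whose event did not occur. By Lemma 3(a), the answer on $X^+$ is
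$$g(s,y)\ \text{ for }s<u,\qquad g^t(s,y)\ \text{ for }s\ge u.\tag{6}$$
This formula uses only the variables in $\mathcal F_u$.

If $X$ contains a point with $\|\nabla g\|<\mu/2$, then Lemma 2 and (3) show that $\mathcal E_J(t,X)$ occurs. The marker then moves to $\infty$.

*Step 3) Removing dependence on the future.* Fix a quiet time $\bar t$. Simulate the run with two changes: at marker position $t$, ignore all events $\mathcal E_j$ with $t+2P_{j+1}>\bar t$, and always answer by (6).

From a position $t<\bar t$, the simulation has $u\le\bar t$. It therefore reaches $\bar t$ exactly, using only variables in $\mathcal F_{\bar t}$. Let $Y_{\bar t}$ be its next query. This query is $\mathcal F_{\bar t}$-measurable.

If the true marker visits $\bar t$, then no ignored event occurred earlier in the true run, since it would have moved the marker past $\bar t$. By induction over the rounds, the two runs agree up to this visit. So whenever the true marker visits $\bar t$, the query made there is $Y_{\bar t}$.

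*Step 4) Bounding total progress.* For each quiet $t$, let
$$S_t=\sum_{j=0}^JP_{j+1}\mathbf 1[\mathcal E_j(t,Y_t)].$$
Lemma 3(b) gives $\mathbb ES_t\le1/8$. A round starting at $t$ leaves behind at most $(u-t)/P_0\le1+S_t$ quiet times, and each quiet time is visited at most once. Reaching $\infty$ within $n/2$ rounds thus requires $\sum_tS_t\ge n/2$. By Markov's inequality, this has probability at most $1/4$. ∎

### 4.3 Complexity Analysis for Shared Memory

We also consider *$m$-block methods*. In each step, such a method may inspect the objective and its derivatives at all points that differ from its iterate in at most $m$ coordinates. It then moves to one of these points.

**Theorem 2 (Lower bound).** *There are absolute constants $c,C,T_0>0$ with the following property. Let $d\ge100$, $N\ge1$ and $T\ge T_0$. Consider either*

*(a) a randomized shared-memory algorithm with $\Delta<2^d$ and $K\le c(d+\Delta)T$ iterations, or*

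*(b) a randomized $m$-block method with $1\le m\le d/2$ and $K\le c(d/m)T$ steps.*

*Then there is an instance satisfying Assumptions 1–3 on which*
$$\Pr\big[\|\nabla f(\hat x)\|\ge2\epsilon\big]\ge3/4.$$
*In particular, $\hat x$ is not $\epsilon$-stationary. The components of the instance are identical, $C^\infty$, and $C\sqrt{LF}$-Lipschitz.*

**Remark 2.** i) The instance also meets the $M$-Lipschitz assumption of [1] once $M\ge C\sqrt{LF}$. Identical components are a special case of i.i.d. data.

ii) Deleting idle iterations and applying the theorem with $\Delta=0$ shows that $\Omega(dT)$ actual writes are needed.

iii) SYNTHESIS spends at least $\sqrt N$ SFO calls per iteration. It therefore needs $\Omega(\sqrt N\,dT)$ calls under any step-size or coordinate-selection rule. For $\Delta=O(1)$, this matches the $\epsilon^{-2}$ term of [1, Theorem 3].

iv) Part (b) covers greedy coordinate selection, exact line search, and global minimization over the best block.

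*Proof of Theorem 2.*

*Step 1) Rescaling.* Set
$$\beta=\max\Big\{\frac{4C_2\epsilon}{\mu L},\ \sqrt{\frac{4C_3\epsilon}{\mu\rho}}\Big\},\qquad\alpha=\frac{4\epsilon\beta}{\mu},\qquad f_i(x)=f(x)=\alpha g(x/\beta).$$
Let $D$ be the largest power of two not exceeding $F/(14\alpha)$. Then $D=\Theta(T)$, and $D\ge\Lambda^2$ if $T_0$ is large enough.

Lemma 1 gives Assumptions 1–3 and $\|\nabla f\|=O(\epsilon\sqrt T)=O(\sqrt{LF})$. Moreover, $\|\nabla g(x/\beta)\|\ge\mu/2$ implies $\|\nabla f(x)\|\ge2\epsilon$. Scaling preserves affine subspaces, so it remains to simulate the algorithm by subspace queries.

*Step 2) Simulating writes.* Suppose $x_0,\dots,x_{k_0}$ are known. Query the union of the subspaces
$$v+\operatorname{span}\{\mathbf e_i:i\in U\},\qquad v\in V_{k_0},\quad U\subset\{1,\dots,d\},\quad|U|\le d/2.\tag{7}$$
There are at most $2^d\cdot2^d$ of them.

Let $k_0\le k\le k_0+\lfloor d/2\rfloor$. Outside the coordinates written since $k_0$, any point of $V_k$ agrees with some point of $V_{k_0}$. Thus (7) contains $V_k$, whatever the algorithm chooses to write. Including a last query $\{\hat x\}$, we can simulate the run with at most $3K/d+2$ queries.

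For an $m$-block method, use (7) with $v$ equal to the current iterate. One query covers $\lfloor d/(2m)\rfloor\ge d/(4m)$ steps, so $4mK/d+2$ queries suffice.

*Step 3) Simulating delays.* Alternatively, cut the iterations at the multiples of $\Delta+1$ and of $q$. This gives at most $2K/(\Delta+1)+1$ intervals. In an interval $[k_0,k_1)$ we have $\kappa(k)\le k_0$, so the answers on $V_0\cup\dots\cup V_{k_0}$ determine all states through $x_{k_1}$.

The set $V_{k_0+1}\cup\dots\cup V_{k_1}$ has at most $(\Delta+1)2^d\le4^d$ points and is therefore a single query. Including $V_0$ and $\{\hat x\}$, this simulation uses at most $2K/(\Delta+1)+3$ queries.

*Step 4) Conclusion.* In case (a), use the cheaper of the two simulations. In both cases the number of queries is at most $6cT+3$. This is at most $D/(8\Lambda^2)$ for small $c$ and large $T_0$. Theorem 1 gives the stated probability for the random instance, and averaging gives a fixed instance. ∎

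## 5 Matching Upper Bounds: Shared Memory

### 5.1 Algorithm Description

Both algorithms are known methods scheduled for shared memory. The first is SpiderBoost [6], with each direction written out completely before the next is computed. It uses the fact, also noted in [7], that waiting costs no gradient evaluations. The second is cubic regularization [22] with a finite-difference Hessian [23].

**Algorithm 1.** Let $b=\lceil\sqrt N\rceil$, $\eta=1/(2L)$, $n=\lceil4LF/\epsilon^2\rceil$ and $z_0=0$. For $t=0,\dots,n-1$:

1. With $z_t$ in memory, stay idle for $\Delta$ iterations.
2. If $b$ divides $t$, set $v_t=\nabla f(z_t)$. Otherwise draw $b$ independent uniform indices $i$ and set $v_t=v_{t-1}+\frac1b\sum_i[\nabla f_i(z_t)-\nabla f_i(z_{t-1})]$.
3. Write $z_{t+1}=z_t-\eta v_t$ in $d$ iterations.

Output a uniformly random element of $z_0,\dots,z_{n-1}$.

**Algorithm 2** (for $\rho<\infty$). Let $r=\frac12\sqrt{\epsilon/\rho}$, $\delta=r/(6d)$ and $z=0$. Repeat:

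1. From $z^{(0)}=z$, write $z^{(i)}=z^{(i-1)}+\delta\mathbf e_i$ for $i=1,\dots,d$. Stay idle for $\Delta$ iterations.
2. Let $G$ be the symmetric part of the matrix with columns $[\nabla f(z^{(i)})-\nabla f(z^{(i-1)})]/\delta$.
3. Let $w$ globally minimize $\langle\nabla f(z),w\rangle+\frac12\langle Gw,w\rangle+\frac\rho3\|w\|^3$.
4. If $\|w\|\le r$, output $z+w$. Otherwise write $z\leftarrow z+w$ in $d$ iterations.

### 5.2 Convergence Performance Analysis

**Theorem 3 (Upper bound).** *Under Assumptions 1–3 with $T\ge1$, both algorithms output an $\epsilon$-stationary point.*

*(a) Algorithm 1 uses $O((d+\Delta)LF\epsilon^{-2})$ iterations and $O(N+\sqrt N LF\epsilon^{-2})$ SFO calls.*

*(b) Algorithm 2 uses $O((d+\Delta)\sqrt\rho F\epsilon^{-3/2})$ iterations.*

*Consequently, for $d\ge100$, $\Delta<2^d$ and $T\ge T_0$, the optimal number of iterations is $\Theta((d+\Delta)T)$ and the optimal number of writes is $\Theta(dT)$.*

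**Remark 3.** For $\rho=\infty$, Algorithm 1 also matches the high-dimensional SFO lower bound of [8]. Algorithm 2 is optimal in iterations and writes when $\sqrt{\rho\epsilon}\le L$, but we make no such claim for its SFO count.

*Proof.*

*Step 1) Algorithm 1.* Let $e_t=v_t-\nabla f(z_t)$. Smoothness gives
$$f(z_{t+1})\le f(z_t)-\frac\eta2\|\nabla f(z_t)\|^2-\frac\eta4\|v_t\|^2+\frac\eta2\|e_t\|^2.$$
The error is zero when $b$ divides $t$. In between, it has martingale increments with second moment at most $L^2\eta^2\mathbb E\|v_{t-1}\|^2/b$. Each increment affects fewer than $b$ errors, so
$$\sum_{t<n}\mathbb E\|e_t\|^2\le\frac14\sum_{t<n}\mathbb E\|v_t\|^2.$$
Summing the descent inequality gives $\frac1n\sum_{t<n}\mathbb E\|\nabla f(z_t)\|^2\le4LF/n\le\epsilon^2$. The cost is $(d+\Delta)n$ iterations, including at most $dn$ writes, and at most $N\lceil n/b\rceil+2bn\le N+3bn$ SFO calls.

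*Step 2) Algorithm 2.* Each finite-difference column has error at most $\rho\delta\sqrt d$. Hence $\|G-\nabla^2f(z)\|\le\rho\delta d=\rho r/6$. At $w$, the model value is non-positive and $\nabla f(z)+Gw+\rho\|w\|w=0$. Taylor's theorem gives
$$\|\nabla f(z+w)\|\le\frac{\rho r}6\|w\|+\frac{3\rho}2\|w\|^2,\qquad f(z+w)-f(z)\le\frac{\rho r}{12}\|w\|^2-\frac\rho6\|w\|^3.$$
If $\|w\|\le r$, the first bound is at most $5\epsilon/12$. Otherwise $f$ decreases by at least $\rho r^3/12=\epsilon^{3/2}/(96\sqrt\rho)$. There are thus at most $96\sqrt\rho F\epsilon^{-3/2}+1$ repetitions, each with at most $2d$ writes and $\Delta$ idle iterations.

Choosing the better algorithm and applying Theorem 2 proves the last claim. ∎

## 6 Conclusion

We determined, up to absolute constants, the number of single-coordinate iterations needed to find a stationary point. The factor $d$ in the analysis of SYNTHESIS is unavoidable for writes, but it adds to the delay instead of multiplying it, and it need not appear in the SFO count. Our constants are very large, and neither they nor the threshold $d\ge100$ have been optimized. We leave open the best trade-off between writes and SFO calls under a Lipschitz Hessian.

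## References

[1] Z. Liu, X. Zhang, J. Liu. SYNTHESIS: A semi-asynchronous path-integrated stochastic gradient method for distributed learning in computing clusters. *MobiHoc*, 2022.

[2] B. Recht, C. Ré, S. Wright, F. Niu. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. *NeurIPS*, 2011.

[3] X. Lian, Y. Huang, Y. Li, J. Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. *NeurIPS*, 2015.

[4] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[5] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[6] Z. Wang, K. Ji, Y. Zhou, Y. Liang, V. Tarokh. SpiderBoost: A class of faster variance-reduced algorithms for nonconvex optimization. arXiv:1810.10690.

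[7] W. Jiang, D. Yu, Z. Li. Variance reduction with delayed feedback for non-convex optimization. arXiv:2610.28510.

[8] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[9] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[10] H. Zhou, A. Han, A. Takeda, M. Sugiyama. The adaptive complexity of finding a stationary point. *COLT*, 2025.

[11] Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[12] Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[13] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.

[14] H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245.

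[15] Y. K. Cheung, R. Cole, Y. Tao. Fully asynchronous stochastic coordinate descent: A tight lower bound on the parallelism achieving linear speedup. *Math. Program.*, 2021.

[16] R. Hannah, F. Feng, W. Yin. A2BCD: Asynchronous acceleration with optimal complexity. *ICLR*, 2019.

[17] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.

[18] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[19] S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.

[20] S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

[21] S. Zhang. New upper and lower bounds for randomized and quantum local search. *STOC*, 2006.

[22] Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.

[23] C. Cartis, N. Gould, P. Toint. On the oracle complexity of first-order and derivative-free algorithms for smooth nonconvex minimization. *SIAM J. Optim.*, 2012.

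## Appendix A: Regularity of the Instance (Proof of Lemma 1)

*Step 1) The gap.* We have $2H(s)-s\ge-2$ and $0\le\Phi_j\le1$. By (4), $\sum_ja_j\le6D$. Thus $g(0)\le\mu$ and $g\ge\mu-2-12D$, which gives the gap bound.

*Step 2) Derivatives of the bumps.* In this step, $O_k(\cdot)$ hides constants depending only on $k$ and $h$. Fix $j$ and put $r=R_{\max\{j-1,0\}}$.

The offsets occurring in $\Phi_j$ have levels $i\ge j-1$, so $\tau_i\ge r$. For $k\ge1$, they satisfy $\|o_i^{(k)}\|=O_k(R_{i+1}\tau_i^{-k})$. In a grow phase, the center is $c_j+(1-\theta)o_{j-1}$, where $\|o_{j-1}\|\le R_j$ and $|\theta^{(k)}|=O_k(\tau_j^{-k})$. Summing over levels and using the product rule, every bump $\psi[c(s),R(s)]$ in $\Phi_j$ satisfies
$$R\ge r,\qquad\|c^{(k)}\|+|R^{(k)}|=O_k(\omega r^{1-k})\quad(k\ge1).\tag{8}$$
We fix $\Lambda$ large enough that the case $k=1$ gives
$$\|c'\|+|R'|\le1/2\tag{9}$$
for all these bumps, and also $\|c_j'\|\le1/2$ at all times.

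Rescale $(s,y)$ by $r$. By (8), the map $(s,y)\mapsto(y-c(s))/R(s)$ then has $k$-th derivative $O_k(1)$ wherever its norm is at most one. The map $v\mapsto h(\|v\|)$ also has $k$-th derivative $O_k(1)$ in every dimension, because it varies only on $\frac12\le\|v\|\le1$. The chain rule, and the product rule in fade phases, give $\|\nabla^k\Phi_j\|=O_k(r^{-k})$ in the original variables.

*Step 3) Summing over levels.* For $j\ge1$, the definition of $a_j$ and (4) give $|a_j^{(k)}|=O_k(P_{j+1}r^{-k})$ for all $k\ge0$. Hence
$$\|\nabla^k(a_j\Phi_j)\|=O_k(R_{j+4}R_{j-1}^{-k}).$$
By (1), $R_{j+4}\le R_{j-1}^{1.81}$. For $k\ge2$, the sum over $j\ge1$ is therefore $O_k(\omega)$. For $k=1$, it is $O(\sum_j\sqrt{R_{j+4}})=O(\sqrt D)$.

The function $a_0$ and its derivatives are bounded in terms of $k$ and $\Lambda$ alone, so the same holds for $a_0\Phi_0$. The remaining terms of (5) have dimension-free bounds on all derivatives of positive order. ∎

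## Appendix B: Location of Stationary Points (Proof of Lemma 2)

Let $g_0$ be (5) without its last term. Fix $(s,y)$ and let $\nu$ be the unit vector along $y-c_0(s)$, chosen arbitrarily if $y=c_0(s)$.

*Step 1) All bumps slope the same way.* By (3), every bump $\psi=\psi[c,R]$ in the construction has $\|c-c_0\|\le R/4$. In grow phases this follows by taking a convex combination.

Put $u=\|y-c\|/R$. If $h'(u)\ne0$, then $\frac12<u<1$, so the angle between $y-c$ and $\nu$ is at most $\pi/6$. Together with (9), this gives
$$-\langle\nabla_y\psi,\nu\rangle\ge\frac{h'(u)}{2R}\ge|\partial_s\psi|.\tag{10}$$
If $h'(u)=0$, all three quantities vanish. Thus every bump contributes non-negatively to $\Gamma:=\langle\nabla_yg_0,\nu\rangle$.

Keeping only the contribution of $\Phi_0$, and using $a_0\ge R_0$ and (2), we get
$$\Gamma\ge1-\psi_0\quad\text{whenever }\psi_0\ge1/4.\tag{11}$$

*Step 2) Transfers of depth cancel.* Summation by parts gives
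$$\sum_{j=0}^Ja_j'\Phi_j=A_0'\psi_0+\sum_{j=1}^JA_j'(\Phi_j-\Phi_{j-1}).$$
For $j\ge1$, the derivative $A_j'$ is non-zero only in the second half of a move phase of level $j$. That phase is exactly one period of level $j-1$. Since $3\tau_{j-1}\le P_{j-1}/2$, level $j-1$ is then at rest. Thus $\Phi_j=\psi_{j-1}=\Phi_{j-1}$, and the last sum vanishes. Consequently,
$$\partial_sg_0=2h(s)-1-2A_0'(s)\psi_0+W+Z.\tag{12}$$
Here $W$ collects the time derivatives of the bumps, so $|W|\le\Gamma$ by (10). The term $Z$ collects the derivatives of the fade coefficients. By (3),
$$Z=2\sum_{j\ge1\text{ fading}}a_j\theta_j'\,(\psi_j-\psi_{j-1})\ge0,$$
where $\theta_j$ is the function $\theta$ of level $j$.

*Step 3) Three regions.*

(i) Suppose $\psi_0\ge1/4$ and $s\le D$. Then $A_0'=h(s)$, and $\psi_j=1$ for all $j\ge1$. Only $j=1$ can contribute to $Z$, so $Z\le6P_2\|h'\|_\infty(1-\psi_0)$, where $P_2\le\Lambda^3$. By (11) and (12),
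$$\partial_sg_0\le-1+C'\Gamma$$
for an absolute constant $C'\ge3$. Hence $\|\nabla g_0\|\ge1/(1+C')$. We define $\mu=1/(2+2C')$, so this bound equals $2\mu$.

(ii) Suppose $\psi_0<1/4$ and $s\ge1$. Since $0\le A_0'\le1$, equation (12) gives $\partial_sg_0+\Gamma\ge1/2$. Hence $\|\nabla g_0\|\ge1/4\ge2\mu$.

The last term of (5) has gradient norm at most $\mu$, so $\|\nabla g\|\ge\mu$ in both of these regions.

(iii) Suppose $\psi_0<1/4$ and $s<1$. No stage has started, so $c_0=0$ and $\|y\|\ge R_0/2\ge1$. Therefore
$$\langle\nabla_yg,\nu\rangle=\Gamma+\frac{\mu\|y\|}{\sqrt{1+\|y\|^2}}\ge\frac\mu2.$$

Every remaining point has $s>D$ and $\psi_0\ge1/4$, and so $y\in B_0(s)$. ∎

## Appendix C: Hiding the Future (Proof of Lemma 3)

### C.1 Proof of part (a)

Let $s\in I_j$ and $y\notin B_j(s)$. The terms $\Phi_0,\dots,\Phi_j$ vanish at $(s,y)$. If $j=J$, this already shows that $g(s,y)$ equals a deterministic expression. So assume $j<J$.

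For a level $i\ge j+2$, quietness gives
$$t\le s<t+2P_{j+1}\le t+3\tau_i<t_i.$$
Quietness also ensures that all earlier stages of level $i$ ended before $t$. So every such level is at rest throughout $[t,s]$, and $\Phi_i=\psi[c_i(t),R_i]$.

Level $j+1$ is at rest on $[t,t_{j+1})$, and $s<t_{j+1}+2\tau_{j+1}$. At time $s$ it is therefore at rest, fading or moving. Since $\psi_j(s,y)=0$, the value of $\Phi_{j+1}$ in these three cases is, respectively,
$$\psi[c_{j+1}(t),R_{j+1}],\qquad(1-\theta)\,\psi[c_{j+1}(t),R_{j+1}],\qquad0.$$

The centers at time $t$ are $\mathcal F_t$-measurable, and the phases and depths are deterministic. For each $s\in I_j$, substituting the above expressions into (5) defines the required function $g^t(s,\cdot)$. ∎

### C.2 Proof of part (b)

*Step 1) A volume bound.* Let $\xi$ be uniform in the unit ball of $\mathbb R^{d-1}$. Let $A\subset\mathbb R^{d-1}$ be an affine subspace of dimension at most $d/2$. Its codimension $k$ is at least $d/3$.

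Write $v_i$ for the volume of the unit ball in $\mathbb R^i$. A product of two balls of radius $1/\sqrt2$ lies in the unit ball, so $v_kv_{d-1-k}\le2^{d/2}v_{d-1}$. For $0<\sigma\le1$, it follows that
$$\Pr[\operatorname{dist}(\xi,A)\le\sigma]\le\frac{\sigma^kv_kv_{d-1-k}}{v_{d-1}}\le2^{d/2}\sigma^{d/3}.\tag{13}$$

*Step 2) Discretizing time.* Condition on $\mathcal F_t$, which fixes $X$. Let $X_y$ be its projection onto the $y$-coordinates. This is a union of at most $4^d$ affine subspaces of dimension at most $d/2$.

The center $c_j$ is $\frac12$-Lipschitz and is constant after time $D$. The left endpoint of $I_j$ is an integer at most $D$. So if $\mathcal E_j(t,X)$ occurs, some integer $s\in I_j\cap[0,D]$ satisfies
$$\operatorname{dist}(c_j(s),X_y)\le R_j+2\le2R_j.\tag{14}$$
The set $I_j\cap[0,D]$ contains at most $2P_{j+1}$ integers.

*Step 3) Using a fresh offset.* Fix one of these integers $s$. Since $0<t_j\le D/2$, a stage of level $j$ starts at $t_j$, and its move phase has ended by time $s$. Thus $o_j(s)$ is a deterministic convex combination of at most two variables $\xi_{j,m}$ with $mP_j\ge t$. These variables are independent of $\mathcal F_t$, and one has coefficient at least $1/2$.

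Condition on all the other variables. Then $c_j(s)$ is uniform in a ball of radius at least $R_{j+1}/16$. By (13), the probability of (14) is at most
$$4^d\,2^{d/2}\Big(\frac{32R_j}{R_{j+1}}\Big)^{d/3}\le\big(2^{13}R_j^{-1/9}\big)^{d/3}\le R_j^{-d/30}\le R_j^{-10/3}.$$
The three inequalities use (1), $R_j\ge2^{1170}$ and $d\ge100$, in that order.

*Step 4) Summing over levels.* By (1), $P_{j+1}^2=R_{j+4}^2\le R_j^{3.21}$. Therefore
$$\sum_{j=0}^JP_{j+1}\Pr[\mathcal E_j(t,X)]\le2\sum_{j=0}^JR_j^{3.21-10/3}\le2\omega\le\frac18.\qquad∎$$
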